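# Negative transfer in regularized multi-task learning based on SVM models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang, Lu and Gao bounded the error of the regularized multi-task SVM (M-SVM) by a negative power of $\log N$. They conjectured that, for a fixed number of tasks, M-SVM and the single-task SVM have the same convergence rate. We disprove the per-task form of this conjecture. We give two fixed tasks with the same uniform input distribution, the first of which has a constant label corrupted by noise of level $\varepsilon$. Learned alone, this task has expected excess error at most $\exp(-N/\log^C N)$. Learned by M-SVM, it has excess error at least $c(\log\log N/\log N)^{16}$. The change occurs at a threshold for an explicit coupling strength $\omega$: the fast rate survives if $\omega<\varepsilon$ and is lost if $\omega>48\varepsilon$. For noise-free tasks with a margin, we show that the worst-case error of M-SVM has exact order $N^{-1/2}$, against $O(N^{-1})$ for independent learning.

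## I. Introduction

Multi-task learning (MTL) trains related predictors together so that each can use the data of the others. A standard method is the M-SVM of Evgeniou and Pontil [2], which writes each classifier as a shared part plus an individual part. Its users need to know how much an easy task can lose by being trained with a harder one. This loss is called negative transfer.

Chen et al. [1] studied M-SVM with a fixed number of tasks. For Bayes rules in the Sobolev space $H^s$, they bounded the excess misclassification error by $O((\log N)^{-s/4})$, the same bound as for the single-task SVM (S-SVM). They argued that task interaction vanishes as $N\to\infty$. They then conjectured that the two methods have the same exact rate and differ only in a per-task pre-convergence-rate (PCR) factor [1, Section III-B].

Several other works examine the limits of MTL. Solnon [3] compared the task-averaged oracle risks of multi-task and single-task kernel ridge regression, and found both favorable and unfavorable cases. Hanneke and Kpotufe [4] and Hanneke and Xu [5] proved limits on adapting to many tasks of unknown relevance. Tian et al. [6] showed that common regularizers lose a factor depending on the dimension when some tasks are contaminated. For a single task, Koltchinskii and Beznosova [7] proved exponential rates under low noise, and Cabannes and Vigogna [8] did so for SVMs. None of these results decides whether M-SVM preserves the rate of an individual task.

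This paper shows that a single partner task can turn an almost exponential rate into a logarithmic one. Hence the bound of [1] cannot be improved beyond a power of $\log N$, even on a task with no decision boundary. We locate the coupling strength at which this happens to within a factor 48. We also find the exact worst-case order of the error for noise-free tasks.

Section II fixes the setting, and Section III contains the threshold results. Section IV treats arbitrary input distributions. Sections V and VI give a discussion and conclusions. The longer proofs are in the appendix.

## II. Method

### A. Problem settings and notations

Let $X$ be the closed unit ball of $\mathbb R^d$. Let $K(x,x')=e^{-\gamma|x-x'|^2}$ with $\gamma>0$ fixed, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$.

There are two tasks and $N$ independent samples. Each sample comes from task $t$ with probability $p(t)\in(0,1)$. Task $t$ receives $m_t$ samples $(x_{it},y_{it})\in X\times\{-1,1\}$, and $\hat p_t=m_t/N$. Its expectation and empirical mean are $\mathbb E_t$ and $\hat{\mathbb E}_t$, and its Bayes rule is $f_t^*$.

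With $\ell(u)=(1-u)_+$, put $\mathcal E_t(f)=\mathbb E_t\,\ell(yf(x))$ and $\hat{\mathcal E}_t(f)=\hat{\mathbb E}_t\,\ell(yf(x))$. We write $\operatorname{err}(f)$ for the **excess misclassification error of $\operatorname{sgn}f$ on task 1**, where $\operatorname{sgn}0=1$.

Positive constants $c,C$ may depend on the fixed parameters but not on $N$. All estimates are for sufficiently large $N$. An event has **overwhelming probability** if it fails with probability at most $\exp(-N/\log^C N)$.

### B. M-SVM and its coupling strength

M-SVM returns $f_t^z=f_0+g_t$, where $f_0,g_1,g_2\in\mathcal H_K$ minimize

$$\sum_{t=1}^2\hat p_t\hat{\mathcal E}_t(f_0+g_t)+\frac1\Lambda\Big(\lambda_1\sum_{t=1}^2\hat p_t\|g_t\|_K^2+\lambda_2\|f_0\|_K^2\Big).\tag{1}$$

Here $\lambda_1,\lambda_2>0$ are fixed. The method of [1] is the case $\Lambda=N$. We allow $\Lambda=N^a$ for any fixed $a>0$. Imposing $f_0=0$ gives S-SVM, whose output on task 1 is denoted by $f^S$.

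Define the **coupling strength**

$$\omega=\frac{p(2)\lambda_1}{\lambda_2+p(1)\lambda_1},$$

and define $\hat\omega$ in the same way from $\hat p_1,\hat p_2$.

**Lemma 1.** Suppose $\hat p_t\ge p(t)/2$ for both tasks. Then $f_0,g_1,g_2$ have norm at most $C\sqrt\Lambda$. There are multipliers $\alpha_{it}\in[0,1]$, equal to $1$ if $y_{it}f_t^z(x_{it})<1$ and to $0$ if $y_{it}f_t^z(x_{it})>1$, such that $L_t^z(v)=m_t^{-1}\sum_i\alpha_{it}y_{it}v(x_{it})$ satisfies

$$L_t^z(v)=\frac{2\lambda_1}{\Lambda}\langle g_t,v\rangle_K,\qquad \langle f_1^z,v\rangle_K=\kappa\Lambda\big(L_1^z(v)+\hat\omega L_2^z(v)\big)\tag{2}$$

for all $v\in\mathcal H_K$. Here $\kappa=\frac1{2\lambda_1}+\frac{\hat p_1}{2\lambda_2}$.

*Proof.* Comparison with zero bounds the norms. The subgradient conditions for (1) are the first identity in (2) and $\sum_t\hat p_tL_t^z(v)=2\lambda_2\langle f_0,v\rangle_K/\Lambda$. Adding the resulting expressions for $f_0$ and $g_1$ gives the second identity. ∎

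For S-SVM, (2) holds with $\hat\omega=0$ and $\kappa=1/(2\lambda_1)$.

## III. Asymptotic performance of M-SVM on an easy task

Fix an integer $\nu\ge d$, and let $\mu$ be the probability measure on $X$ with density proportional to $|x|^{\nu-d}$. For $\nu=d$ this is the uniform distribution. We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

In this section both tasks have input distribution $\mu$. The label of **task 1** is independent of the input and equals $-1$ with probability $\varepsilon_1\in(0,1/3]$. Thus $f_1^*\equiv1$.

### A. Error analysis under weak coupling

We first control the sample error relative to the size of the function.

**Lemma 2.** Every $f$ with $\|f\|_K\le\Lambda$ satisfies

$$\|f-1\|_\infty\le C(\log N)^{2\nu}\big(\|f-1\|_1+\Lambda^{-2}\big).\tag{3}$$

Fix $A>0$. With overwhelming probability, $|\hat p_t-p(t)|\le\log^{-A}N$ and

$$\big|(\hat{\mathbb E}_t-\mathbb E_t)\,\psi(y,f(x)-1)\big|\le\|f-1\|_1\log^{-A}N+\Lambda^{-1}.$$

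This holds simultaneously for both tasks, all such $f$, and all $\psi$ that are 1-Lipschitz in the second argument with $\psi(y,0)=0$.

**Theorem 1.** Let $\omega<\varepsilon_1$, and let task 2 be any task with input distribution $\mu$. With overwhelming probability,

$$\|f_1^z-1\|_\infty\le\Lambda^{-1}\log^CN,\qquad \operatorname{err}(f_1^z)=0.$$

The same conclusions hold for $f^S$, with no condition on $\omega$.

### B. Error analysis under strong coupling

Now let **task 2** have Bayes rule $f_2^*(x)=\operatorname{sgn}(|x|^2-1/2)$, or its negative. Its labels are flipped independently with probability $\varepsilon_2\in(0,1/3]$. Both Bayes rules satisfy the Sobolev assumption of [1] for every $s<1/2$.

Let $n$ be the largest integer with $B_n\le\Lambda$, where

$$B_k=(4/\gamma)^{2k}\,k!\,(d/2)_k$$

and $(\cdot)_k$ is the rising factorial. Then $n\sim\log\Lambda/(2\log\log\Lambda)$, which has order $\log N/\log\log N$. It is the effective degree of the solution as a polynomial in $|x|^2$.

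Let $J$ be the objective (1) with $\mathcal E_t$ in place of $\hat{\mathcal E}_t$. We keep the weights $\hat p_t$, and assume $|\hat p_t-p(t)|\le1/\log N$. All estimates are uniform in these weights. Let $\bar f_1,\bar f_2$ be the task functions of the minimizer of $J$.

**Lemma 3.** The functions $\bar f_t$ are radial, and

$$\|\bar f_t-f_t^*\|_1\le C/n,\qquad\|\bar f_t\|_K^2\le C\Lambda/n.$$

The minimizer satisfies (2) with $L_t^z$ replaced by $L_t(v)=\int\phi_tv\,d\mu$, where $-\phi_t$ is the slope of the conditional hinge loss at $\bar f_t$. Outside finitely many radii, $\phi_t$ has the sign of $f_t^*-\bar f_t$, and $\varepsilon_t\le|\phi_t|\le1$. Moreover, $\phi_1\ge-\varepsilon_1$ and

$$|L_t(v)|\le C\|v\|_K/\sqrt{n\Lambda}.\tag{4}$$

By (4), $\phi_2$ is nearly orthogonal to functions of degree at most $n$. The next lemma implies that this orthogonality fails within four further degrees.

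**Lemma 4.** As a function of $|x|$, $\phi_2$ changes sign at most $n+4$ times.

If task 1 has little noise, it cannot cancel the contribution of task 2 in these four degrees.

**Lemma 5.** Let $\omega\varepsilon_2>16\varepsilon_1$, and put $\Theta=\|1-\bar f_1\|_1$. Then $\Theta\ge cn^{-8}$ and $\|\bar f_1\|_K^2\le C\Lambda\Theta$.

The resulting oscillation of $\bar f_1$ is small on average but large near the origin.

**Lemma 6.** If in addition $\nu\ge17$, then $\mu\{\bar f_1<-1\}\ge cn^{-16}$.

Together with Lemma 2, these lemmas give the main result.

**Theorem 2.** Let $\omega\varepsilon_2>16\varepsilon_1$. For $\varepsilon_2=1/3$ this is the condition $\omega>48\varepsilon_1$. With overwhelming probability,

$$\mathcal E_1(f_1^z)-\mathcal E_1(f_1^*)\ge c\Big(\frac{\log\log N}{\log N}\Big)^{8}.$$

If $\nu\ge17$, then with overwhelming probability also

$$c\Big(\frac{\log\log N}{\log N}\Big)^{16}\le\operatorname{err}(f_1^z)\le C\,\frac{\log\log N}{\log N}.$$

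By the Borel–Cantelli lemma, these bounds hold almost surely for all large $N$. Taking $\varepsilon_2=1/3$ and $\varepsilon_1$ small gives the following.

**Corollary.** For every choice of $d,\gamma,a,\lambda_1,\lambda_2$ and $p$, there are two fixed tasks with a common bounded input density such that

$$\mathbb E\operatorname{err}(f^S)\le\exp(-N/\log^CN),\qquad\mathbb E\operatorname{err}(f_1^z)\ge c\Big(\frac{\log\log N}{\log N}\Big)^{16}.$$

For $d\ge17$ the density can be taken uniform.

### C. Important remarks

*1) A PCR factor cannot describe the difference.* The ratio of the two expected errors is at least $\exp(N^{1-o(1)})$. The tasks can nevertheless be close: their Bayes rules can differ on a set of measure only $2^{-\nu/2}$, and both noise levels can be arbitrarily small.

*2) Ordinary parameters are above the threshold.* Table I of [1] uses $\lambda_1=20\lambda_2$ and equally frequent tasks, so $\omega=10/11$. For these parameters, Theorem 2 applies with one percent label noise on task 1.

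*3) The effect is not monotone in the noise.* Fix $\omega<1/3$, $\varepsilon_2=1/3$, $\nu\ge17$ and $\Lambda=N$. The error is almost exponentially small for $\omega<\varepsilon_1\le1/3$, and logarithmic for $0<\varepsilon_1<\omega/48$. At $\varepsilon_1=0$ it is $O(N^{-1/2})$, by Theorem 3 below.

## IV. Case studies: arbitrary input distributions

In this section $\Lambda=N$, and $\lambda_1,\lambda_2$ are arbitrary. We study worst-case error, so the distributions in the lower bounds may depend on $N$.

### A. A noise-free task

Call a task *$b$-separable* if some $h_0$ with $\|h_0\|_K\le b$ satisfies $yh_0(x)\ge1$ almost surely.

**Theorem 3.** Fix $b\ge e^\gamma$. With suprema over all $b$-separable first tasks and all second tasks,

$$cN^{-1/2}\le\sup\mathbb E\operatorname{err}(f_1^z)\le CN^{-1/2},\qquad\sup\mathbb E\operatorname{err}(f^S)\le CN^{-1}.$$

### B. A noisy task

Any amount of noise destroys this uniform guarantee.

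**Theorem 4.** Fix $\varepsilon_1\in(0,1/3]$. For every large $N$ there are two tasks with the following properties. The label of task 1 equals $-1$ with probability $\varepsilon_1$, independently of the input. With probability at least $1-e^{-cN}$, we have $\operatorname{err}(f^S)=0$ and $\operatorname{err}(f_1^z)\ge c$.

## V. Discussion

Several ingredients are classical. The limited approximation power of a fixed Gaussian kernel is studied in [9], [10]. Testing against polynomials with prescribed sign changes is standard in $L^1$ approximation [11]. Lemma 4 uses the central index of Wiman–Valiron theory [12], and Lemma 5 uses Szegő's factorization of a weight [13]. The amplification in Lemma 6 is analogous to the Pinsky phenomenon for radial Fourier series [14], although here it affects a task with no discontinuity. The upper bound in Theorem 3 adapts the leave-one-out method [15].

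We do not settle the range $\varepsilon_1\le\omega\le48\varepsilon_1$, and we do not claim that the exponents 8 and 16 or the dimension 17 are optimal. Theorem 2 is asymptotic and may require very large $N$. It assumes a fixed kernel width and a fixed ratio $\lambda_1/\lambda_2$. Finally, our results concern the error of one task, which is the quantity defining the PCR factor. They do not compare the errors of the two methods averaged over tasks.

## VI. Conclusions

Bayes risk consistency does not make task interaction negligible for convergence rates. Under a common input distribution of the form $\mu$, a noisy constant task keeps its almost exponential rate when the coupling is below its noise level. When the coupling exceeds 48 times that level, one fixed partner can reduce the rate to a logarithmic one. For noise-free tasks with a margin, the worst-case error has exact order $N^{-1/2}$.

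## Appendix

### A. Auxiliary results

We use four classical facts from approximation theory [11], [18].

- A trigonometric polynomial $Q$ of degree $m\ge1$ satisfies $\|Q'\|_\infty\le m\|Q\|_\infty$ (Bernstein).
- It also satisfies $\|Q\|_\infty\le Cm\int_0^{2\pi}|Q|$ (Nikolskii).
- An algebraic polynomial of degree $m$ on a fixed interval or ball satisfies $\|\nabla Q\|_\infty\le Cm^2\|Q\|_\infty$ (Markov).
- A fixed periodic function of bounded variation is within $C/m$ in $L^1$ of a trigonometric polynomial of degree $m$ (Jackson).

By [16], $\mathcal H_K$ consists of the functions $f=e^{-\gamma|x|^2}\sum_\alpha c_\alpha x^\alpha$ with

$$\|f\|_K^2=\sum_\alpha\alpha!\,(2\gamma)^{-|\alpha|}c_\alpha^2<\infty.\tag{5}$$

We write radial functions in the variable $\xi=|x|^2\in[0,1]$, and put $G=e^{-\gamma\xi}$. The $k$-th iterated Laplacian of $|x|^{2k}$ equals $4^kk!(d/2)_k$. Hence, for $F=\sum a_k\xi^k$,

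$$\|F\|^2:=\|GF\|_K^2=\sum_kb_ka_k^2,\qquad b_k=16^{-k}B_k.$$

The ratio $b_j/b_{j-1}$ lies between $cj^2$ and $Cj^2$. For $k\le j$ we therefore have

$$\sqrt{b_k/b_j}\le C^{j-k}k!/j!\le C^{j-k}/(j-k)!,\tag{6}$$

and likewise for $B_k/B_j$. By Stirling's formula, $C^n=\Lambda^{o(1)}$, and $b_{\lfloor\theta n\rfloor}$ and $B_{\lfloor\theta n\rfloor}$ equal $\Lambda^{\theta+o(1)}$ for fixed $\theta>0$.

We also use the variables $\vartheta\in[0,\pi/2]$ and $\zeta=e^{2i\vartheta}$, where

$$\xi=\sin^2\vartheta=\frac{2-\zeta-\zeta^{-1}}4,\qquad d\mu=w\,d\vartheta,\qquad w=\nu\sin^{\nu-1}\vartheta\cos\vartheta.$$

The function $\tau_k=\cos2k\vartheta$ is a polynomial of degree $k$ in $\xi$. Every entire function of $\xi$ has an expansion

$$F=\sum_{k\in\mathbb Z}\hat F_k\zeta^k=\sum_{k\in\mathbb Z}\hat F_k\tau_{|k|},\qquad \hat F_{-k}=\hat F_k.$$

Let $\tilde F$ be the Taylor polynomial of $F$ of degree $3n$.

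**Lemma A.1.**

(a) For $k\ge0$, $\|\tau_k\|\le C\sqrt{B_k}$ and $|\hat F_k|\le C\|F\|/\sqrt{B_k}$.

(b) If $\deg V\le m$, then $|\hat V_k|\le C(1+m-|k|)^\nu\|V\|_1$ for $|k|\le m$, and $\|V\|\le C\sqrt{B_m}\,\|V\|_1$. The Taylor coefficients of $V$ have modulus at most $C^{m+1}\|V\|_1$.

(c) If $\|F\|\le C\sqrt\Lambda$ or $F=e^{\gamma\xi}$, then $\sum_{k>3n}k^4|a_k|\le\Lambda^{-1/2}$. The function $h=G\sum_{k\le3n}(\gamma\xi)^k/k!$ satisfies $\|h\|_K\le n^C$ and $\|h-1\|_\infty\le1/\Lambda$.

*Proof.* (a) The zeros of $\tau_k$ lie in $[0,1]$, and its leading coefficient has modulus at most $4^k$. So its coefficient of $\xi^{k-i}$ has modulus at most $4^k\binom ki$. By (6), $\|\tau_k\|\le\sqrt{B_k}\sum_iC^i/i!$.

Expanding the powers of $\xi$ in $\zeta$ gives

$$|\hat F_k|\le\sum_{i\ge0}|a_{k+i}|\,4^{-k-i}\binom{2k+2i}{i}\le\frac{\|F\|}{\sqrt{B_k}}\sum_{i\ge0}\frac{(C/4)^i}{i!}\prod_{l=1}^i\frac{2k+i+l}{k+l}.$$

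Each factor in the product is at most $(i+l)/l$. The product is thus at most $4^i$, and the sum is bounded.

(b) Put

$$D(z)=\nu2^{-\nu}e^{\gamma(z-1)/2}(1-z)^{\nu-1}(1+z),\qquad\frac1{D(z)}=\sum_{i\ge0}\eta_iz^i.$$

Then $|D(\zeta^{-1})|=wG$ and $|\eta_i|\le C(1+i)^{\nu-1}$. Write $D(\zeta^{-1})V=\sum_{k\le m}\sigma_k\zeta^k$. The integral formula for Fourier coefficients and triangular inversion give

$$|\sigma_k|\le\frac2\pi\|GV\|_1,\qquad\hat V_k=\sum_{i=0}^{m-k}\eta_i\sigma_{k+i}.\tag{7}$$

This proves the first bound. The second follows from (a) and (6). The third holds because the Taylor coefficients of $\tau_k$ have modulus at most $8^k$.

(c) Use $|a_k|\le\|F\|/\sqrt{b_k}$, together with $b_{3n}=\Lambda^{3+o(1)}$ and $(3n)!=\Lambda^{3/2+o(1)}$. Finally, $\|h\|_K^2=\sum_{k\le3n}(d/2)_k/k!\le n^C$. ∎

### B. Proofs

**The proof of Lemma 2.** By (5) and Cauchy–Schwarz, $|f(z)|\le\Lambda e^{2\gamma|z|^2}$ on $\mathbb C^d$. Apply Cauchy's estimate to $z\mapsto f(zx)$ on a circle of large fixed radius. It shows that $f-1$ is within $\Lambda^{-2}$ on $X$ of a polynomial $Q$ of degree at most $\log N$.

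By Markov's inequality, $|Q|\ge\|Q\|_\infty/2$ at all points of $X$ within distance $c\log^{-2}N$ of a maximum point of $|Q|$. This set has measure at least $c\log^{-2\nu}N$, which proves (3).

The sets $\{(x,y):y=y_0,\ Q(x)>0\}$ with $\deg Q\le\log N$ form a class of VC dimension $O(\log^dN)$. For a class of dimension $k$ and $m$ samples, the VC inequality [17] bounds the probability of a uniform deviation above $\delta$ by $8(m+1)^ke^{-m\delta^2/32}$. Take $\delta=(\log N)^{-A-2\nu-1}$, and use Hoeffding's inequality for $\hat p_t$. With overwhelming probability, all these deviations are at most $\delta$.

Now write

$$\psi(y,u)=\int_0^\infty\big(\psi'(y,r)1_{\{u>r\}}-\psi'(y,-r)1_{\{u<-r\}}\big)\,dr.$$

This gives $|(\hat{\mathbb E}_t-\mathbb E_t)\psi(y,Q(x))|\le4\delta\|Q\|_\infty$. The claim follows from (3). ∎

**The proof of Theorem 1.** Work on the event of Lemma 2 with $A=1$, and put $u=f_1^z-1$. Convexity gives

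$$\alpha_{i1}y_{i1}u(x_{i1})\le\ell(y_{i1})-\ell(y_{i1}f_1^z(x_{i1})).$$

The conditional hinge loss of task 1 has slopes $-(1-\varepsilon_1)$, $-(1-2\varepsilon_1)$ and $\varepsilon_1$, with its minimum at $1$. Hence $\mathcal E_1(1+u)-\mathcal E_1(1)\ge\varepsilon_1\|u\|_1$. Lemma 2 gives

$$L_1^z(u)\le-(\varepsilon_1-o(1))\|u\|_1+\Lambda^{-1},\qquad L_2^z(u)\le\hat{\mathbb E}_2|u|\le(1+o(1))\|u\|_1+\Lambda^{-1}.$$

Apply (2) with $v=f_1^z-h$, where $h$ is from Lemma A.1(c):

$$-\tfrac14\|h\|_K^2\le\langle f_1^z,v\rangle_K\le-\kappa\Lambda(\varepsilon_1-\omega-o(1))\|u\|_1+C.$$

Thus $\|u\|_1\le n^C/\Lambda$, and (3) gives the theorem. For S-SVM the same argument applies with $\hat\omega=0$. ∎

**The proof of Lemma 3.** The objective $J$ is strictly convex and invariant under orthogonal maps, so its minimizer is radial. The slopes of the conditional hinge loss show that its excess at $f(x)$ lies between $\varepsilon_t|f(x)-f_t^*(x)|$ and $|f(x)-f_t^*(x)|$.

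Jackson's theorem in $\vartheta$ gives polynomials $V_t$ in $\xi$ of degree at most $n/2$ with $\|GV_t-f_t^*\|_1\le C/n$. By Lemma A.1(b), $\|V_t\|^2\le\Lambda^{1/2+o(1)}$. Comparison with $f_0=0$, $g_t=GV_t$ yields

$$\min J\le\sum_t\hat p_t\mathcal E_t(f_t^*)+C/n.\tag{8}$$

This proves the $L^1$ bound. It also shows that every component of the minimizer has squared norm at most $C\Lambda/n$.

The constant $1$ is not in $\mathcal H_K$, since $\sum_k(d/2)_k/k!$ diverges. By analyticity, $\bar f_t=\pm1$ at only finitely many radii. So $J$ has a Gateaux derivative at its minimizer, which gives (2) and hence (4). The stated properties of $\phi_t$ follow from the values of the slopes. ∎

**The proof of Lemma 4.** Write $\bar f_2=GF$. Its derivative in $\xi$ is $GW$, where $W=F'-\gamma F$. We find a large coefficient of $W$ near index $n$, and use it to count the zeros of $W$.

*Step 1: the loss near the jump.* The function $w\tilde F$ is a trigonometric polynomial of degree $O(n)$. It is within $C/n$ in $L^1(d\vartheta)$ of the bounded function $wf_2^*/G$. By Bernstein's inequality, its modulus exceeds half its maximum on an interval of length $c/n$. Therefore $\|w\tilde F\|_\infty\le C$.

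Bernstein's inequality and Lemma A.1(c) now give $|\bar f_2'|\le Cn$ on $[1/4,3/4]$. Let $\Gamma(\xi)\ge0$ be the conditional excess hinge loss of $\bar f_2$. Since $f_2^*$ jumps by 2 at $\xi=1/2$,

$$\int_{|\xi-1/2|\le1/n}\Gamma\,d\mu\ge c/n,\qquad\text{while}\qquad\int\Gamma\,d\mu\le C/n.\tag{9}$$

*Step 2: a large coefficient.* Define a polynomial $\chi$ by $\chi(0)=0$ and $\chi'=A_j\xi^j(1-\xi)^j-1$, with $A_j$ chosen so that $\chi(1)=0$. Then $\chi(1/2)=0$, $\chi'\ge-1$ and $|\chi|\le\xi$ on $[0,1]$. Also $\chi'(1/2)\to\infty$ as $j\to\infty$.

On each side of $1/2$, $\Gamma$ is Lipschitz and $\Gamma'=-\phi_2GW$. Integration by parts has no boundary terms, so

$$L_2(G\chi W)=\int\Gamma\cdot\Big(\chi'+\Big(\frac\nu2-1\Big)\frac\chi\xi\Big)\,d\mu\ge\frac1n.\tag{10}$$

The inequality follows from (9) once $j$ is a large enough constant.

Since $(k+1)^2b_k\le Cb_{k+1}$, we have $\|W\|\le C\|F\|\le C\sqrt{\Lambda/n}$. Lemma A.1(a) and $\Lambda<B_{n+1}$ give

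$$|\hat W_k|\le Cn^{-3/2}(C/n)^{k-n-2}\qquad(k\ge n+2).\tag{11}$$

Also $|\hat W_k|\le\|W\|_\infty\le n^C$ for all $k$, by Lemma A.1(b), (c) and Markov's inequality.

Expand the left side of (10) as $\sum_k\hat W_kL_2(G\chi\tau_{|k|})$. The terms with $|k|\ge n+2$ sum to $O(n^{-3/2})$. For a fixed $l$ and $|k|\le n-l$, (4) and Lemma A.1(b) give $L_2(G\chi\tau_{|k|})=O(n^{\deg\chi-l})$. These terms therefore sum to $o(1/n)$ if $l$ is a large constant. Only boundedly many terms remain, so

$$|\hat W_{k_0}|\ge c/n\quad\text{for some }k_0\in[n-l,\,n+1].\tag{12}$$

*Step 3: counting zeros.* Fix $\beta>0$ with $2\beta(l+2)<1/2$. For $R\in[n^\beta,n^{2\beta}]$, let $k^*(R)$ be the largest index maximizing $|\hat W_k|R^k$. This index is nondecreasing in $R$. By (11) and (12) it is at most $n+1$. By (12) and $|\hat W_k|\le n^C$ it is at least $n-C$.

Thus $k^*$ takes boundedly many values, and it is constant on some interval $[R/10,10R]$. Maximality at the two endpoints gives

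$$|\hat W_k|R^k\le10^{-|k-k^*|}\,|\hat W_{k^*}|R^{k^*}\qquad(k\in\mathbb Z).$$

On $|\zeta|=R$, one term of the Laurent series of $W$ therefore exceeds the sum of all the others in modulus. So $W$ has winding number $k^*$ along this circle. Meanwhile $\xi$ runs once counterclockwise around an ellipse enclosing $[0,1]$. By the argument principle, $W$ has at most $k^*\le n+1$ zeros in $[0,1]$.

Apply Rolle's theorem on each side of $1/2$. It shows that $\bar f_2-f_2^*$ has at most $n+3$ zeros away from $1/2$. The jump adds at most one sign change. ∎

**The proof of Lemma 5.** By Lemma 4, there is a polynomial $V$ of degree at most $n+4$ with $V\phi_2\ge0$ and $\|GV\|_1=1$. Thus $L_2(GV)\ge\varepsilon_2$. We claim that

$$|L_1(GV)|\le16\varepsilon_1+o(1).\tag{13}$$

By (4), $\int\phi_1wGQ\,d\vartheta\to0$ for each fixed polynomial $Q$ in $\xi$. The functions $wGQ$ are dense in $L^1(0,\pi/2)$ and $|\phi_1|\le1$, so $\int\phi_1\,d\vartheta\to0$. Since $|\phi_1|\le\phi_1+2\varepsilon_1$,

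$$\int_0^{\pi/2}|\phi_1|\,d\vartheta\le\pi\varepsilon_1+o(1).\tag{14}$$

Put $\Phi_k=L_1(G\tau_k)$, so $|\Phi_k|\le1$. For $0\le k\le n$, (4), (6) and Lemma A.1(a) give

$$|\Phi_k|\le n^{-1/2}\,C^{n-k+1}/(n-k)!.$$

Hence Lemma A.1(b) and (7) yield

$$L_1(GV)=2\sum_{j=1}^4\hat V_{n+j}\Phi_{n+j}+o(1)=2\sum_{j=1}^4\sigma_{n+j}S_j+o(1),\qquad S_j=\sum_{i=0}^{j-1}\eta_i\Phi_{n+j-i}.$$

Fix $r\in(0,1)$. The same bound on $\Phi_k$ gives

$$\sum_{i=0}^{j-1}r^i\eta_i\Phi_{n+j-i}=\int_0^{\pi/2}\phi_1\,|D(\zeta^{-1})|\operatorname{Re}\frac{\zeta^{n+j}}{D(r\zeta^{-1})}\,d\vartheta+o(1).$$

For $|z|=1$ we have $|1\pm z|\le\frac2{1+r}|1\pm rz|$, so $|D(z)/D(rz)|\le1+C(1-r)$. Let $N\to\infty$ and then $r\to1$. By (14), $|S_j|\le\pi\varepsilon_1+o(1)$. Since $|\sigma_k|\le2/\pi$, this proves (13).

Now (2) gives

$$\langle\bar f_1,GV\rangle_K\ge\kappa\Lambda\big(\omega\varepsilon_2-16\varepsilon_1-o(1)\big)\ge c\Lambda.$$

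By Lemma A.1(b), $\|GV\|_K\le C\sqrt{B_{n+4}}\le Cn^4\sqrt\Lambda$. Hence $\|\bar f_1\|_K^2\ge c\Lambda n^{-8}$.

Finally, (2) with $v=\bar f_1-h$ gives

$$\tfrac12\|\bar f_1\|_K^2-\tfrac12\|h\|_K^2\le\langle\bar f_1,\bar f_1-h\rangle_K\le C\Lambda\Theta+C.$$

Since $\|h\|_K\le n^C$, both assertions follow. ∎

**The proof of Lemma 6.** Put $u=1-\bar f_1$ and $\rho=n^{-16/\nu}$. Then $\rho\to0$ and $n\rho\to\infty$.

*Step 1: $u$ oscillates near the origin.* Let $\vartheta_1\in[\rho/2,\rho]$ and $m=\lfloor n/(2\nu)\rfloor$. Define

$$\Pi(\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^{2\nu},\qquad P=\Pi(\vartheta-\vartheta_1)+\Pi(\vartheta+\vartheta_1).$$

Then $0\le P\le2$, and $P$ is a polynomial in $\xi$ of degree at most $n/2$. By (4) and Lemma A.1(b), $|L_1(GP)|\le\Lambda^{-1/5}$.

Write $y=|\vartheta-\vartheta_1|$. The integral of $GP$ against $\mu$ over $\{y\le1/n\}$ is at least $c\rho^{\nu-1}/n$. For $y\ge1/n$ we have $P\le C(ny)^{-2\nu}$ and $w\le C(\rho ny)^{\nu-1}$. So for $S\ge1$, the integral over $\{y>S/n\}$ is at most $C\rho^{\nu-1}/(nS)$.

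Fix $S$ large. Since $\varepsilon_1\le|\phi_1|\le1$, these estimates force $\phi_1$, and hence $u$, to take both signs on $\{y\le S/n\}$.

Choose $cn\rho$ disjoint intervals of length $10S/n$ in the range $\rho/2\le\vartheta\le\rho$, and fix one of them. It contains five points at which $u$ has signs $-,+,-,+,-$. It therefore contains two components of $\{u>0\}$ with four distinct endpoints. Let $E$ be the union of these components, and let $z_1,\dots,z_4$ be their endpoints in the variable $\xi$. Put

$$q=\prod_{i=1}^4(\xi-z_i),\qquad v=u/q.$$

Since $|q|\le1$, we have $\|v\|_1\ge\Theta$.

*Step 2: division reduces the norm.* For $z\in[0,1]$, let $\Delta_zF=(F(\xi)-F(z))/(\xi-z)$. Its $k$-th Taylor coefficient is $\sum_{j>k}a_jz^{j-k-1}$. Put $\|F\|_{(i)}^2=\sum_k(k+1)^{2i}b_ka_k^2$. For $j>k$, the first bound in (6) gives

$$(k+1)\sqrt{b_k/b_j}\le C^{j-k}/(j-k)!.$$

By Young's convolution inequality, $\|\Delta_zF\|_{(i+1)}\le C\|F\|_{(i)}$.

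Let $U=u/G$ and $Q=\Delta_{z_1}\cdots\Delta_{z_4}\tilde U$. The same four operators send $U$ to $U/q$, and send $\xi^k$ to a function bounded by $k^4$. So Lemma A.1(c) gives $\|v-GQ\|_\infty\le2\Lambda^{-1/2}$.

By Lemma 5,

$$\|Q\|_{(4)}\le C\|\tilde U\|\le C\big(\|h\|_K+\|\bar f_1\|_K\big)\le C\sqrt{\Lambda\Theta}.$$

Since $\|\tilde U\|_1\le C$, Lemma A.1(b) bounds the Taylor coefficients of $\tilde U$, and hence those of $Q$, by $\Lambda^{o(1)}$. Splitting $Q$ at degree $n/2$ gives

$$\|Q\|\le Cn^{-4}\sqrt{\Lambda\Theta}+\Lambda^{1/4+o(1)}.$$

By (4) and $\Theta\ge cn^{-8}$,

$$|L_1(v)|\le Cn^{-9/2}\sqrt\Theta+\Lambda^{-1/5}=o(\Theta).\tag{15}$$

*Step 3: $u$ is large on part of $E$.* Outside $E$ we have $q\ge0$, so $\phi_1v\ge\varepsilon_1|v|$ there. Thus (15) implies

$$\int_Ew|v|\,d\vartheta\ge c\|v\|_1.$$

Nikolskii's inequality for $wQ$ gives $w|v|\le Cn\|v\|_1$ everywhere. Since $E$ has length at most $10S/n$, it follows that $w|v|\ge cn\|v\|_1$ on a subset of $E$ of length at least $c/n$.

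Remove from this subset the points within angular distance $c'/n$ of the four endpoints. For small fixed $c'$, at least half its length remains. On the remainder $|q|\ge c(\rho/n)^4$, and so

$$u=|q||v|\ge c(\rho/n)^4\,n\,\Theta\,\rho^{1-\nu}\ge cn^{-11}\rho^{5-\nu}=cn^{5-80/\nu}.$$

For $\nu\ge17$ this tends to infinity, so $\bar f_1<-1$ there. Each interval contributes measure at least $c\rho^{\nu-1}/n$. The total is at least $c\rho^\nu=cn^{-16}$. ∎

**The proof of Theorem 2.** Work on the event of Lemma 2 with $A=17$. We have $\hat{\mathcal E}_t(f_t^z)\le C$, and $\mathcal E_t(f)\ge\varepsilon_t\|f\|_1$ for every $f$. Lemma 2 therefore gives $\|f_t^z\|_1\le C$.

Apply Lemma 2 to $f_t^z$ and $\bar f_t$ with $\psi(y,u)=\ell(y(1+u))-\ell(y)$. It shows that the value $J^z$ of $J$ at the M-SVM solution satisfies

$$J^z-\min J\le C\log^{-17}N=o(n^{-16}).\tag{16}$$

With (8), this gives $\operatorname{err}(f_1^z)\le\|f_1^z-1\|_1\le C/n$.

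Expand $J$ about its minimizer. The first-order terms cancel, and the remainders from the two losses and the penalty are all nonnegative. Each remainder is therefore bounded by (16).

The penalty remainder gives $\|f_1^z-\bar f_1\|_K=o(n^{-8}\sqrt\Lambda)$. By convexity, (4) and Lemma 5,

$$\mathcal E_1(f_1^z)-\mathcal E_1(f_1^*)\ge\varepsilon_1\Theta-L_1(f_1^z-\bar f_1)\ge cn^{-8}.$$

Where $\bar f_1<-1$, the tangent to the conditional loss of task 1 is $u\mapsto(1-\varepsilon_1)(1-u)$. The pointwise remainder there is at least $\varepsilon_1(1+f_1^z)_+$. Hence

$$\mu\{\bar f_1<-1,\ f_1^z\ge0\}=o(n^{-16}).$$

For $\nu\ge17$, Lemma 6 now gives $\operatorname{err}(f_1^z)=(1-2\varepsilon_1)\,\mu\{f_1^z<0\}\ge cn^{-16}$. ∎

**The proof of Theorem 3.** Condition on $m_1,m_2$ with $\hat p_t\ge p(t)/2$, which fails with probability at most $e^{-cN}$. Multiply (1) by $N$, so that each sample has weight one. When adding or deleting samples, keep the penalty unchanged. Put

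$$k_t=2\lambda_1\hat p_tg_t=\sum_i\alpha_{it}y_{it}K_{x_{it}}.$$

Then $\|k_t\|_K\le C\sqrt N$ and $f_0=(k_1+k_2)/(2\lambda_2)$. So each $f_t=f_0+g_t$ is a combination of $k_1,k_2$ with coefficients in $[c,C]$.

*Upper bounds.* Add an independent sample to task 1. Separability gives

$$\sum_i\alpha_{i1}\le\langle k_1,h_0\rangle_K\le C\sqrt N.$$

If sample $i$ is deleted, the new objective has a subgradient of norm at most $C\alpha_{i1}$ at the old solution. By strong convexity, $f_1$ moves by at most $C\alpha_{i1}$. When $\alpha_{i1}<1$, the old margin at this sample is at least 1. So the sample is misclassified after deletion only if $\alpha_{i1}\ge c$.

There are at most $C\sqrt N$ such samples. By exchangeability, the expected error is at most $C\sqrt N/(m_1+1)$. For S-SVM, comparison with $h_0$ gives $\|g_1\|_K\le b$, and the same argument gives $C/N$.

*Lower bound.* Identify a diameter of $X$ with $[-1,1]$, and put $\delta=N^{-1/2}$. Let task 2 be uniform on the two labeled points $(\delta,1)$ and $(-\delta,-1)$. With probability at least $1-e^{-cN}$, each is sampled at least $cN$ times. Let $\beta_\pm\le N$ be the sums of their multipliers, and put $S=\beta_++\beta_-$. In $C^1[-1,1]$,

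$$k_2(x)=e^{-\gamma x^2}\big(\beta_+-\beta_-+2\gamma\delta Sx\big)+O(1).\tag{17}$$

Evaluating at 0 gives $|\beta_+-\beta_-|\le C\sqrt N$. We claim that, for a small constant $c_0$,

$$|k_1'|\le c_0\sqrt N\text{ on }[-\delta,\delta]\quad\Longrightarrow\quad S\ge cN.\tag{18}$$

If one of the two points has margin below 1, then all its multipliers equal 1, and (18) holds. Otherwise $f_2'\ge\sqrt N$ somewhere in $[-\delta,\delta]$, and (18) follows from (17).

Let task 1 have label $+1$, with mass $\theta\delta$ at $-1$ and the remaining mass at $1$. Here $\theta$ is a small constant. This task is $b$-separable by $h_0=e^\gamma K_0$. With probability tending to one, at most $2\theta\sqrt N$ samples lie at $-1$.

Solve the problem with the samples at $1$ deleted. Then $\|k_1\|_K\le2\theta\sqrt N$, so $S\ge cN$ by (18). Both $\beta_\pm$ are therefore positive, which implies $f_2(\delta)\le1$ and $f_2(-\delta)\ge-1$. Since $|f_2'|\le C\sqrt N$, we get $|f_2(0)|\le C$. Hence $|\beta_+-\beta_-|\le C(1+\theta\sqrt N)$. For small $\theta$, (17) gives

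$$\pm f_1(\pm1)\ge(c-C\theta)\sqrt N-C>1.$$

The deleted samples have zero loss, so this solution also solves the full problem. It misclassifies the point $-1$, which has mass $\theta N^{-1/2}$. ∎

**The proof of Theorem 4.** Keep task 2 and the notation of the previous proof. Let $M$ be a large constant. Give task 1 input mass $M^{-2}$ at $-M\delta$ and the remaining mass at 0. With probability at least $1-e^{-cN}$, the number of samples at each labeled point is within ten percent of its mean. Work on this event.

Write $k_1=a_0K_0+a_1K_{-M\delta}$, where $|a_1|\le2N/M^2$. Then

$$\|k_1-(a_0+a_1)K_0\|_K\le C\sqrt N/M,\qquad|a_0+a_1|\le C\sqrt N,$$

with $C$ independent of $M$. Hence $|k_1'|\le C\sqrt N/M+CM$ on $[-M\delta,\delta]$. By (17) and (18), $f_1'\ge c_1\sqrt N$ on this interval, with $c_1>0$ independent of large $M$.

If $f_1(0)>1$, the multiplier conditions give $a_0\le-\varepsilon_1p(1)N/2$. For large $M$, this contradicts the bounds on $a_1$ and $a_0+a_1$. Thus $f_1(-M\delta)\le1-c_1M<0$, and $\operatorname{err}(f_1^z)\ge(1-2\varepsilon_1)M^{-2}$.

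For S-SVM, a multiple of $K_{-M\delta/2}$ of norm at most 2 equals 1 at both inputs. It therefore minimizes the empirical loss, and the total loss of $f^S$ exceeds the minimum by $O(1)$. Misclassifying either input would add at least $cN$. Hence $\operatorname{err}(f^S)=0$. ∎
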